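# A Characterization of the Robust Turnpike Property in the Smooth Multi-Sector Model of Intertemporal Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the reduced-form model of intertemporal allocation with any finite number of capital goods and any discount factor. Utility is $C^2$ with a negative definite Hessian, and optimal choices are interior. The turnpike property holds for all utility functions $C^2$-close to a given one if and only if each of them has just one periodic solution of the Ramsey-Euler equations. Convergence is then exponential. On an open and dense set of models, global stability is therefore equivalent to uniqueness. If the stationary optimal stock has no unstable root, it suffices to perturb utility by functions of the current stock alone. This identifies the discount factor at which exponential convergence is first lost. With two or more goods, examples at every discount factor show that the perturbations cannot be omitted and that the periods cannot be bounded.

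*Journal of Economic Literature* Classification Numbers: C61, D90, O41.

Key Words: turnpike property, optimal cycles, multi-sector models, closing lemma.

## 1 Introduction

We give a necessary and sufficient condition for the turnpike property (convergence of all optimal paths to one stationary stock) to hold robustly in smooth multi-sector models. Neither the number of goods nor the discount factor is restricted, and no sign or rank condition is placed on the cross partials of utility.

The model is a triple $(\Omega,u,\delta)$, with stocks in a compact convex set $X\subset\mathbb R^n$. Given $x\in X$, the problem is:

$$\text{Maximize }\sum_{t=0}^\infty\delta^tu(x_t,x_{t+1})\quad\text{subject to }(x_t,x_{t+1})\in\Omega\text{ for }t\ge0,\quad x_0=x.\tag{1.1}$$

We assume throughout that $u$ is $C^2$ with a negative definite Hessian, and that optimal choices are interior. Optimal paths are then the trajectories of a $C^1$ policy function $h$.

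For one capital good, Mitra (2002) showed that the turnpike property is equivalent to the uniqueness of the solution of the two-period Ramsey-Euler equations. His proof rests on the theorem of Coppel (1955) for maps of an interval. That theorem extends to special classes, such as triangular maps (Balreira, Elaydi and Luís, 2014), but it fails for general maps of the plane. Optimality does not confine $h$ to such a class (Boldrin and Montrucchio, 1986). The classical results for discounted multi-sector models, such as those of Cass and Shell (1976), Araujo and Scheinkman (1977) and Brock and Scheinkman (1978), give sufficient conditions. Converse results of the kind proved by Grüne and Müller (1016)[^1] for undiscounted problems are stated in terms of an unknown storage function.

[^1]: Reference [13], published in 2016.

Our question is whether stability still reduces to uniqueness. For a feasible sequence $y$ of period $N$, define:

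$$f_N(y)_t=u_2(y_{t-1},y_t)+\delta u_1(y_t,y_{t+1}),\qquad t\in\mathbb Z/N\mathbb Z.\tag{1.2}$$

Say that Condition U holds if every $f_N$ has exactly one zero. The main result (Theorem 1) is that the following statements are equivalent:

- optimal paths converge exponentially to one stationary stock;
- the turnpike property holds for all utility functions $C^2$-close to $u$;
- Condition U holds for all utility functions $C^2$-close to $u$.

If the stationary stock has no unstable root, only perturbations of the form $u(x,y)+a(x)$ need be considered. Thus, when a locally stable model fails to be globally stable, an arbitrarily small utility of holding stocks produces an optimal cycle or a second stationary stock.

The idea of deriving global stability from a robust absence of cycles was used for differential equations by Smith (1986) and Li and Muldowney (1996). They relied on the closing lemma of Pugh (1967). Two obstacles arise here.

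First, $h$ need not be invertible, and $Dh$ is singular wherever $u_{12}$ is. The closing lemmas of Wen (1991, 1992) and Ikeda (1994) restrict the singular set, as does Castro's (2009) version of the ergodic closing lemma of Mañé (1982). The lemma of Rovella and Sambarino (2010) covers generic maps. We use it when the stationary stock is unstable. It does not help when that stock is stable, since passing to a generic map may destroy the recurrence that is to be closed.

Second, it is the utility function that must be perturbed. Closing by functions of the state alone is studied by Figalli and Rifford (2015) and Du, Su and Thieullen (2026), for undiscounted problems with invertible Euler dynamics.

Section 3 identifies the approximate cycles that a small function $a(x)$ makes optimal. Section 4, the central part of the paper, constructs such approximate cycles without any restriction on the singularities of $h$. Section 5 treats stationary stocks with a root on or outside the unit circle, and Section 6 gives the characterization. Section 7 applies it to sufficient conditions and to the bifurcation value of the discount factor. Section 8 shows that, with two or more goods, one can neither omit the perturbations nor bound the periods.

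## 2 Preliminaries

### 2.1 Dynamical Systems

Let $X\subset\mathbb R^n$ be compact and convex, with non-empty interior $Y$, and let $h:X\to Y$ be $C^1$. An ergodic invariant probability $\mu$ determines a stationary ergodic process $(z_t)_{t\in\mathbb Z}$, with $z_{t+1}=h(z_t)$ and with $z_0$ distributed as $\mu$. For real $\kappa$, let $F(x)$ and $S(x)$ be the spaces of vectors $v$ for which $\limsup k^{-1}\log|Dh^k(x)v|$ is, respectively, at most $\kappa$ and less than $\kappa$.

We use the Oseledets theorem in its form for possibly singular matrices (Froyland, Lloyd and Quas, 2010).

**Proposition 1** *There are finitely many Lyapunov exponents in $[-\infty,\infty)$ and, almost surely, a measurable stationary splitting of $\mathbb R^n$ at each date, with one subspace of constant dimension for each exponent. The map $Dh(z_t)$ sends each subspace into its successor, and onto it if the exponent is finite. On the unit vectors of each subspace, $k^{-1}\log|Dh^k(z_t)v|$ converges uniformly to the exponent. The spaces $F(z_t)$ and $S(z_t)$ are the sums of the subspaces with exponents $\le\kappa$ and $<\kappa$.*

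A standard consequence is that the maps induced on the quotients $F(z_t)/S(z_t)$ are invertible, and that their $k$-fold product has all its singular values equal to $e^{\kappa k+o(k)}$.

The next result is due to Rovella and Sambarino (2010).

**Proposition 2** *For a residual set of $C^1$ self-maps of a compact manifold without boundary, the periodic points are dense in the non-wandering set.*

A fixed point is *hyperbolic* if the derivative there has no eigenvalue of modulus one. We use two standard local facts about such a point, neither of which requires invertibility. In a small ball around it, every pseudo-orbit with small errors is uniformly close to a true orbit (shadowing). If some eigenvalue has modulus greater than one, then some non-constant backward orbit converges to it.

### 2.2 The Model

Let $0<\delta<1$. We maintain three assumptions.

(A.1) $\Omega\subset X\times X$ is compact and convex, and for each $x\in X$ there is $y$ with $(x,y)\in\Omega$.

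(A.2) $u$ is $C^2$ on $\Omega$, with a negative definite Hessian at every point.

These give a unique optimal path from each $x$, and hence a value function $V$ and a policy function $h$.

(A.3) For each $x\in X$, we have $h(x)\in Y$, and $(x,h(x))$ is interior to $\Omega$ relative to $X\times X$.

Closeness of utility functions always refers to the $C^2$ norm, with $\Omega$ fixed. Mitra (2002) allows a semi-definite Hessian and works with end-point conditions, so his assumptions are not a special case of ours.

### 2.3 Value and Policy Functions

By (A.3), the Ramsey-Euler equation holds:

$$u_2(x,h(x))+\delta u_1(h(x),h^2(x))=0\quad\text{for all }x\in X.\tag{2.1}$$

Conversely, by concavity and boundedness, a path satisfying the Ramsey-Euler equations is optimal.

The differentiability of $h$ is due to Santos (1991). We include a proof because we also need continuous dependence on the model.

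**Lemma 1** *Assumptions (A.2) and (A.3) hold for all pairs close to $(u,\delta)$. The function $h$ is $C^1$, and it depends continuously on $(u,\delta)$ in the $C^1$ norm. The function $V$ is $C^2$, with $DV(x)=u_1(x,h(x))$.*

**Proof.** Clearly (A.2) is an open condition. Let $(u^k,\delta^k,x^k)\to(u,\delta,x)$. By (A.3), the sequence $(x^k,h(x),h^2(x),\dots)$ is feasible for large $k$. Comparison with it shows that every coordinatewise limit of the optimal paths of $(u^k,\delta^k,x^k)$ is optimal for $(u,\delta,x)$. Hence $h$ is continuous, the policy functions converge uniformly, and (A.3) persists.

Let $(x_t)$ and $(x_t')$ be optimal paths, and put $\Delta_t=\delta^{t/2}(x_t'-x_t)$. Let $A_t$ be the average of $-D^2u$ on the segment joining $(x_t,x_{t+1})$ to $(x_t',x_{t+1}')$. The form

$$\mathcal B(v,w)=\sum_{t\ge0}(v_t,\delta^{-1/2}v_{t+1})\cdot A_t(w_t,\delta^{-1/2}w_{t+1})$$

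is bounded and coercive on $\ell^2$. Subtracting the Ramsey-Euler equations gives $\mathcal B(\Delta,w)=0$ whenever $w_0=0$. These equations determine $\Delta=R\Delta_0$, for a linear map $R$.

Suppose the discount factors and each $A_t$ converge, with uniform bounds, so that $\mathcal B^k\to\mathcal B$ strongly. For $v\in\mathbb R^n$ and $w=R^kv-Rv$, we have $\mathcal B^k(w,w)=(\mathcal B-\mathcal B^k)(Rv,w)$. Hence $R^k\to R$.

It follows that $h(x')-h(x)$ equals $x'-x$ multiplied by a matrix which is jointly continuous in $(x,x',u,\delta)$. This proves the claims about $h$. The envelope formula of Benveniste and Scheinkman (1979) then gives the claim about $V$. ■

## 3 A Condition for the Absence of Cycles of All Periods

The function $f_N$ in (1.2) is defined on the sequences of period $N$ with all $(y_t,y_{t+1})\in\Omega$. Its zeros correspond to the fixed points of $h^N$. By Brouwer's theorem, it has at least one zero, namely a stationary optimal path.

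**Condition U$_N$:** The function $f_N$ has exactly one zero.

**Condition U:** Condition U$_N$ holds for every $N\ge1$.

When $n=1$, Condition U$_2$ is Mitra's uniqueness condition.

An *$\varepsilon$-loop* of $h$ is a cyclic sequence of two or more distinct points $y_i\in X$ such that:

$$|y_i-h(y_{i-1})|\le\varepsilon|y_i-y_j|\quad\text{for all }j\ne i.\tag{3.1}$$

We call $y_i-h(y_{i-1})$ the *error at* $y_i$.

**Lemma 2** *Let $P$ be a finite subset of a Euclidean space, and let vectors $b_p$ satisfy $|b_p|\le\varepsilon s_p$, where $s_p=\min\{1,\operatorname{dist}(p,P\setminus\{p\})\}$. There is a smooth function $a$ with $Da(p)=b_p$ on $P$ and $\|a\|_{C^2}\le C\varepsilon$, where $C$ depends only on the dimension.*

**Proof.** Fix a smooth function $\chi$, equal to one near the origin and supported in the open ball of radius $1/2$. Put $a(x)=\sum_p\chi((x-p)/s_p)\,b_p\cdot(x-p)$. The terms have disjoint supports, and each has $C^2$ norm at most $C\varepsilon$. ■

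**Proposition 3** *Suppose $h$ has an $\varepsilon$-loop for every $\varepsilon>0$. Then Condition U fails for $u(x,y)+a(x)$, for some $a$ of arbitrarily small $C^2$ norm.*

**Proof.** Take an $\varepsilon$-loop of length $N$, with errors $e_i$, and put $s_i=\min_{j\ne i}|y_i-y_j|$. For small $\varepsilon$, the loop is feasible by (A.3). If $L$ is a Lipschitz constant of $h$, then

$$|y_{i+1}-y_{j+1}|\le L|y_i-y_j|+2\varepsilon|y_{i+1}-y_{j+1}|.$$

So $s_{i+1}\le2Ls_i$ when $\varepsilon\le1/4$. Comparing (1.2) with (2.1) at $x=y_{i-1}$, we get

$$|f_N(y)_i|\le C(|e_i|+|e_{i+1}|)\le C'\varepsilon\min\{1,s_i\},$$

with constants independent of the loop. Lemma 2 gives $a$, of norm $O(\varepsilon)$, with $\delta Da(y_i)=-f_N(y)_i$. The loop is then a non-constant periodic solution of the Ramsey-Euler equations of $u+a$. ■

## 4 From Recurrence to Loops

This section is devoted to the following result, in which $h$ need not be a policy function.

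**Proposition 4** *Let $h:X\to Y$ be $C^1$, and suppose it has a non-atomic ergodic invariant probability $\mu$. Then $h$ has an $\varepsilon$-loop for every $\varepsilon>0$.*

We argue by contradiction. *For the rest of the section, suppose that there is no $\varepsilon$-loop for some fixed $\varepsilon\in(0,1)$.* Let $L\ge1$ bound $\|Dh\|$, and let $(z_t)$ be the process of Section 2.1. Almost surely, its terms are distinct.

The plan is to find dates $s<t$ with $z_t$ close to $z_s$, and to steer a point from the orbit of $z_t$ onto that of $z_s$. The part of the gap that grows faster than the spacing of the orbit is removed by one small correction before date $t$. The part that grows more slowly is left to die out. The remainder needs many small corrections, and these can be made only when no tight cluster of orbit points is nearby. Lemma 3 shows that most dates are free of such clusters, and Lemma 4 shows that most dates are enough.

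### 4.1 The Spacing of an Orbit

For a horizon $T$, define the *spacing*

$$r_t=\min\{|z_j-z_t|:0<|j-t|\le T\}.$$

By recurrence, $r_t\to0$ almost surely as $T\to\infty$.

The increments $\xi_t=\log(r_{t+1}/r_t)$ are stationary and at most $\log L$. Their mean is zero, because $k^{-1}\log(r_k/r_0)$ tends to this mean almost surely and to zero in probability. Hence $\mathbb E|\xi_0|\le2\log L$.

We restrict $T$ to a sequence along which the laws of $(\xi_t)_{t\in\mathbb Z}$ converge. The limit law is stationary, with integrable coordinates. Under it, the averages of $\xi_t$ converge, in both directions of time, to a finite random *drift*.

Choose a compact interval $I=[\kappa,\kappa^+]$ which contains the drift with probability $2p>0$, and which either consists of one Lyapunov exponent or contains none. Choose $g>0$ so that the exponents below $\kappa$ are below $\kappa-g$, and those above $\kappa$ are above $\kappa^++g$.

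The spaces $F$ and $S$ now refer to this $\kappa$. Let $E_t$ be the sum of the Oseledets subspaces with exponents above $\kappa$, so that $\mathbb R^n=F(z_t)\oplus E_t$. Unlike $F(z_t)$, the space $E_t$ may depend on the past of the orbit.

### 4.2 Clear Dates

Let $\Gamma\subset X$ be a compact set containing no fixed point of $h$. Let $\|\cdot\|_x$, for $x\in\Gamma$, be a continuous family of norms with $\|v\|_x\le|v|$. Suppose that a stationary rule, which may depend on $T$, designates as *admissible* some of the dates $t$ with $z_t\in\Gamma$. For admissible $t$, put

$$d_t=\min\{\|z_j-z_t\|_{z_t}:j\text{ admissible},\ t<j\le t+T\}.$$

Given $M,H\ge1$, call $t$ *clear* if it is admissible, $d_t<\infty$, and

$$r_j\ge d_t/H\quad\text{whenever }t\le j\le t+T\text{ and }\|z_j-z_t\|_{z_t}\le(M+1)d_t.\tag{4.1}$$

In particular, $d_t\le Hr_t$ at a clear date.

**Lemma 3** *Given $M\ge1$ and $\theta>0$, there is $H$, depending only on $n,\varepsilon,M,\theta$, with the following property. For all large $T$, the probability that date $0$ is admissible but not clear is at most $\theta$.*

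The fact that $H$ does not depend on the norms will be essential.

**Proof.** Put $c=1+1/\varepsilon$ and $H=2^{k+1}(2c)^k$, where $k$ will be chosen large. Let $\bar d>0$ be small, depending on $\Gamma$, the norms and $M$. The admissible dates in $[1,T]$ with $d_t\ge\bar d$ have stocks at least $\bar d$ apart. Their number is therefore bounded independently of $T$.

We count the other admissible dates in $[1,T]$ that are not clear. All stocks arising below lie within $O(\bar d)$ of $\Gamma$, so we may assume that they satisfy $|h(x)-x|>\bar d$. Put $Z=\{z_i:-T<i\le3T\}$.

Let $t$ be such a date, and put $\ell=d_t/H$ and $w=(2c)^k\ell$. Choose $j$ violating (4.1), so that $r_j<\ell$. We claim:

$$Z\text{ contains }2^k\text{ points within }d_t\text{ of }z_j,\text{ at mutual distances at least }\ell.\tag{4.2}$$

Consider the shells $(2m-1)w<|x-z_j|\le2mw$, for $1\le m\le2^k$. If each meets $Z$, then (4.2) holds. Otherwise, let $B$ be the closed ball enclosed by an empty shell. It contains a pair $z_i,z_{i'}\in Z$ with $i<i'$ and $|z_i-z_{i'}|<\ell$. Take such a pair with $i'-i$ minimal.

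We have $i'-i\ge2$, since $|h(z_i)-z_i|>\bar d$. The only non-zero error of the cyclic sequence $(z_i,\dots,z_{i'-1})$ is $z_i-z_{i'}$. This sequence is not an $\varepsilon$-loop, so some date strictly between $i$ and $i'$ has its stock within $\ell/\varepsilon$ of $z_i$. That date splits the pair into two pairs, each at distance less than $c\ell$.

Repeat this splitting for $k$ rounds. We obtain $2^k+1$ dates in $[i,i']$ whose stocks are within $w$ of $z_i$. These stocks lie in $B$, because the shell is empty. After $i'$ is discarded, they are at least $\ell$ apart, by minimality. This proves (4.2).

Now list $Z$ so that each point is as far as possible from the set of its predecessors. Let $\beta(z)$ be that distance, with $\beta=\infty$ for the first point. For every $\rho>0$, the set $\{\beta\ge\rho\}$ is $\rho$-separated, and every point of $Z$ is at distance less than $\rho$ from it.

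By (4.2), there are thus $2^k$ points within $2d_t$ of $z_j$ with $\beta\ge\ell/2$. At most $5^n$ of them have $\beta\ge d_t$. So at least $2^k-5^n$ points $z\in Z$ satisfy:

$$\beta(z)<d_t\le2H\beta(z),\qquad\|z-z_t\|_{z_t}\le(M+3)d_t.\tag{4.3}$$

Fix $z$, and consider the dates being counted that satisfy (4.3). Their values $d_t$ fall in at most $2+\log_2H$ intervals of the form $(R,2R]$. Since $\bar d$ is small, their norms are all within a factor of two of a single norm.

If $t<t'$ belong to the same interval, then $\|z_{t'}-z_t\|_{z_t}\ge d_t>R$. In the single norm, these stocks are therefore $R/2$-separated and within $4(M+3)R$ of $z$. Comparing volumes, there are at most $(16M+49)^n$ of them.

The number of dates being counted is consequently at most

$$4T\,(16M+49)^n\,\frac{2+\log_2H}{2^k-5^n}.$$

This is less than $\theta T/2$ for large $k$. Taking expectations and using stationarity completes the proof. ■

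### 4.3 A Linear Steering Problem

Let $W_0,\dots,W_N$ be Euclidean spaces of dimension $m\ge1$, let $B_k:W_k\to W_{k+1}$ be invertible linear maps, and let $0<\eta\le1$. Define positive definite operators by

$$Q_N=\mathrm{Id},\qquad Q_k=B_k^{-1}(Q_{k+1}+\eta\rho_{k+1}^2\mathrm{Id})(B_k^{-1})^*,$$

where $\rho_k^2$ is the least eigenvalue of $Q_k$. Put $q_k(v)=(v\cdot Q_k^{-1}v)^{1/2}$, so that $\rho_kq_k(v)\le|v|$. The use of a determinant below to control all directions at once was suggested by the rescaling theorem of Forster (2002).

**Lemma 4** *For $v\in W_k$ and $k<N$, statements (i) and (ii) hold.*

*(i) $q_{k+1}(B_kv)\le(1+\eta)^{1/2}q_k(v)$.*

*(ii) There is $e\in W_{k+1}$ with $|e|\le\eta\rho_{k+1}q_k(v)$ and $q_{k+1}(B_kv+e)\le q_k(v)$.*

*(iii) Suppose that, for all $k<l\le N$, the singular values of $B_{l-1}\cdots B_k$ are within a factor $e^{\sigma N}$ of $e^{\kappa(l-k)}$. Then*

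$$(N+1)^{-1/2}e^{-3\sigma N}(1+\eta)^{(N-k)/2m}\le\rho_ke^{\kappa(N-k)}\le e^{\sigma N}(1+\eta)^{(N-k)/2}.$$

**Proof.** Write $Q=Q_{k+1}$, $\tau=\eta\rho_{k+1}^2$ and $w=B_kv$. Then $q_k(v)^2=w\cdot(Q+\tau)^{-1}w$. Part (i) follows from $Q+\tau\le(1+\eta)Q$.

For (ii), take $e=-\tau(Q+\tau)^{-1}w$. Then $|e|^2\le\tau^2q_k(v)^2/\rho_{k+1}^2$, and

$$q_{k+1}(w+e)^2=w\cdot Q(Q+\tau)^{-2}w\le q_k(v)^2.$$

For (iii), rescale the $B_k$ so that $\kappa=0$. Iterating $Q+\tau\le(1+\eta)Q$ gives the upper bound. Iterating $Q+\tau\ge Q$ gives $\rho_l\le e^{\sigma N}\rho_k$ for $l\ge k$. Expanding the recursion, and using $\rho_N=1$, we get

$$\|Q_k\|\le e^{2\sigma N}\Big(\rho_N^2+\eta\sum_{l>k}\rho_l^2\Big)\le(N+1)e^{4\sigma N}\rho_k^2.$$

On the other hand, $\det(Q+\tau)\ge(1+\eta)\det Q$. Hence

$$\|Q_k\|^m\ge\det Q_k\ge(1+\eta)^{N-k}e^{-2m\sigma N}.$$

Together these give the lower bound. ■

We apply the lemma with $W_k$ the orthogonal complement of $S(z_k)$ in $F(z_k)$. Let $P_k$ be the orthogonal projection onto $W_k$, and let $B_k$ be the restriction of $P_{k+1}Dh(z_k)$. These are the quotient maps of Section 2.1, and $P_{k+1}Dh(z_k)=B_kP_k$ on $F(z_k)$.

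If $F=S$, we put $q_k=0$ and $\rho_k=e^{-\kappa(N-k)}(1+\eta)^{(N-k)/2}$. Parts (i) and (ii) are then trivial.

### 4.4 Choice of an Orbit

We fix constants in the following order. Put $\theta=p/(8n)$. Choose $M_0$ so large that condition (T.2) below fails with probability at most $\theta/4$. Put $M=1+2M_0$, and take $H$ from Lemma 3. Then put

$$\eta=\frac{\varepsilon^2}{2MH},\qquad\gamma=\frac{\log(1+\eta)}{4n},\qquad\sigma=\frac\gamma{10},\qquad c_0=|\kappa|+2+\log(2L).$$

Choose an integer $K\ge1$ with $gK\ge c_0$, and put $J=KN$. The integer $N$ will be large; in particular, we require

$$N+1\le e^{2\sigma N},\qquad4MHe^{-\sigma N}\le\varepsilon/2.\tag{4.4}$$

Put $\Lambda_k=(2L)^ke^{(|\kappa|+2)N}$. For $0\le k<N$, define a norm on $\mathbb R^n$ by

$$\|v\|_k=\max\big\{\rho_kq_k(P_kv),\ \min\{1,\rho_k/\Lambda_k\}|v|,\ \operatorname{dist}(v,F(z_k))\big\}.\tag{4.5}$$

It is at most $|v|$. It depends only on $k$ and $z_k$, since $Q_k$ is computed from the future.

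To remove the dependence on $k$, we use a clock. Take a set $X_0$ of small positive measure, and let $\tau(x)$ be the first $t\ge0$ with $h^t(x)\in X_0$. For each offset $i\in\{0,\dots,N-1\}$, define the clock $\nu(x)=i-\tau(x)\pmod N$. Outside $X_0$, it advances by one in each period. Let $\|\cdot\|_x$ be the norm (4.5) with $k=\nu(x)$ and $z_k=x$.

By Lusin's theorem, there is a compact set $\Gamma$ with $\mu(\Gamma)\ge1-\theta/4$, containing no fixed point, on which $F$ and these $N$ families of norms are continuous. A date $t$ is now called admissible if:

(T.1) $z_t\in\Gamma$.

(T.2) $|v|\le M_0\operatorname{dist}(v,F(z_t))$ for all $v\in E_t$.

(T.3) The inverse of $Dh^J(z_{t-J}):E_{t-J}\to E_t$ has norm at most $e^{-(\kappa^++g)J}$.

(T.4) The stocks $z_j$ with $|j-t|\le3J$ are at least $\zeta$ apart.

(T.5) $r_t\le e^{\kappa^+J+2\sigma N}r_{t-J}$.

For $N$ large, and then $\zeta>0$ small, the probability that one of (T.1)–(T.4) fails is at most $\theta$.

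Choose $\omega_T\to0$ so slowly that $\mathbb P(r_0\le\omega_T)\to1$. Call an orbit *regular* if:

(R.1) For some $\kappa'\in I$, we have $|\log(r_k/r_0)-\kappa'k|<\sigma N$ whenever $|k|\le N+J$.

(R.2) The hypothesis of Lemma 4(iii) holds if $F\ne S$. Also, $Dh^J(z_N)$ has norm at most $e^{\kappa J+\sigma N}$ on $F(z_N)$, and at most $e^{(\kappa-g)J}$ on $S(z_N)$.

(R.3) None of $z_0,\dots,z_{N-1}$ lies in $X_0$, and $r_0\le\omega_T$.

Condition (R.1) is an open condition on finitely many increments. Under the limit law, its probability is at least $2p-o(1)$ as $N\to\infty$. The probability of (R.2) tends to one, by Section 2.1. We can therefore fix $N$, then $X_0$, and then $\Gamma$ and $\zeta$, so that regular orbits have probability at least $p$ for all large $T$ in our sequence. From now on, only $T$ varies.

For some offset, the event $\mathcal E$ that the orbit is regular and $\nu(z_0)=0$ has probability at least $p/N$. Use the norms of that offset. On $\mathcal E$, each date $k\in[0,N)$ satisfies (T.5) and $\nu(z_k)=k$. In particular, the translates of $\mathcal E$ by $0,\dots,N-1$ periods are disjoint.

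By Lemma 3, the probability that date $0$ satisfies (T.5) without being clear is at most $2\theta$. Hence

$$\mathbb E\big[1_{\mathcal E}\cdot\#\{k\in[0,N):k\text{ is not clear}\}\big]\le2\theta\le\mathbb P(\mathcal E)\frac N{4n}.$$

For each large $T$, we fix an orbit in $\mathcal E$ on which at most $N/(4n)$ dates in $[0,N)$ are not clear. On this orbit, Lemma 4(iii) and (4.4) give:

$$e^{-\kappa(N-k)-4\sigma N}(1+\eta)^{(N-k)/2n}\le\rho_k\le\Lambda_0.\tag{4.6}$$

These bounds also hold when $F=S$.

### 4.5 Construction of the Loop

**Proof of Proposition 4.** We work on the orbit just chosen, and reserve the word "clear" for dates in $[0,N)$. The symbols $O$ and $o$ refer to $T\to\infty$. They are uniform over the orbits chosen, since $N$ is fixed.

*Step 1: the target date.* Let $b(k)$ be the number of dates in $[0,k]$ that are not clear. Thus $b(N)\le1+N/(4n)$. Choose a clear date $s$ minimizing $(d_s/\rho_s)(1+\eta)^{-b(s)/2}$, and put

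$$R_k=M(d_s/\rho_s)(1+\eta)^{(b(k)-b(s))/2}\quad\text{for }s\le k\le N.$$

By the choice of $s$,

$$\rho_kR_k\le Md_k\quad\text{for every clear }k\ge s.\tag{4.7}$$

The first clear date $k_0$ is at most $N/4$. Again by the choice of $s$, we have $R_N\le M(d_{k_0}/\rho_{k_0})(1+\eta)^{b(N)/2}$. By (R.1),

$$d_{k_0}\le Hr_{k_0}\le He^{-\kappa(N-k_0)+2\sigma N}r_N.$$

Combining these with (4.6), we obtain:

$$R_N\le2MHe^{(6\sigma-\gamma)N}r_N.\tag{4.8}$$

*Step 2: the expanding directions.* Let $t\in(s,s+T]$ be an admissible date attaining $d_s$. By (4.1), $r_t\ge d_s/H$. Also $d_s\le Hr_s=o(1)$, and $|z_t-z_s|=O(d_s)$. For large $T$, condition (T.4) therefore gives $t-s>3J$.

Since $F$ is continuous on $\Gamma$, condition (T.2) at date $t$ remains true with $F(z_s)$ and $2M_0$ in place of $F(z_t)$ and $M_0$. We can thus write

$$z_t-z_s=w_s+v,\qquad w_s\in F(z_s),\quad v\in E_t,\quad|v|\le2M_0d_s.$$

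It follows that $\|w_s\|_s\le Md_s=\rho_sR_s$.

Choose $e^*\in E_{t-J}$ with $Dh^J(z_{t-J})e^*=-v$. By (T.3), (T.5) and (4.4),

$$|e^*|\le MHe^{2\sigma N-gJ}r_{t-J}\le(\varepsilon/2)r_{t-J}.\tag{4.9}$$

*Step 3: the other directions.* For $s<k\le N+J$, put

$$w_k=Dh(z_{k-1})w_{k-1}+e_k\in F(z_k).$$

If $k$ is clear, $e_k$ is the vector that Lemma 4(ii) assigns to $P_{k-1}w_{k-1}$. Otherwise $e_k=0$.

We have $L\Lambda_{k-1}+\rho_k\le\Lambda_k$. Induction using Lemma 4 therefore gives

$$q_k(P_kw_k)\le R_k,\qquad|w_k|\le\Lambda_kR_k\qquad\text{for }s\le k\le N.$$

In view of (4.7),

$$\|w_k\|_k\le Md_k,\qquad|e_k|\le\eta Md_k\qquad\text{for every clear }k>s.\tag{4.10}$$

The component of $w_N$ in $W_N$ has length at most $R_N$. Its component in $S(z_N)$ has length at most $e^{c_0N}R_N\le e^{gJ}R_N$. By (R.2), (R.1), (4.8) and (4.4),

$$|w_{N+J}|\le2e^{\kappa J+\sigma N}R_N\le4MHe^{(9\sigma-\gamma)N}r_{N+J}\le(\varepsilon/2)r_{N+J}.\tag{4.11}$$

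*Step 4: the non-linear path.* Put $y_{s-J}=z_{t-J}+e^*$. For $s-J<k\le N+J$, put $y_k=h(y_{k-1})+e_k$, where $e_k=0$ for $k\le s$.

All corrections are $O(d_s)$, the number of steps is bounded, and $h$ is $C^1$. Hence

$$y_k=z_{t+k-s}+O(d_s)\ \text{ for all }k,\qquad y_k=z_k+w_k+o(d_s)\ \text{ for }k\ge s.\tag{4.12}$$

These points lie in $X$, because $h(X)$ is a compact subset of $Y$. By (T.4) at date $t$, they are at least $\zeta/2$ apart. Note also that $d_s=O(r_{N+J})$ by (R.1), and that $d_s=O(d_k)$ for clear $k>s$ by (4.7).

*Step 5: closing the path.* We take a shortcut at the first obstruction, in the spirit of Hayashi (1997). Let $\mathcal J$ be the set of dates in $[N+J,t-J-1]$, which is non-empty. Call a clear date $k>s$ *obstructed* if

$$|y_k-z_j|\le\eta Md_k/\varepsilon\quad\text{for some }j\in\mathcal J.$$

Suppose there is an obstructed date. Let $k^*$ be the first, and choose a corresponding $j$. Since $\eta M/\varepsilon\le1/2$, relations (4.10) and (4.12) give $\|z_j-z_{k^*}\|_{k^*}\le(M+1)d_{k^*}$. So $r_j\ge d_{k^*}/H$, by (4.1). The distance from $z_j$ to $h(y_{k^*-1})$ is at most $2\eta Md_{k^*}/\varepsilon=\varepsilon d_{k^*}/H$. Thus:

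$$|z_j-h(y_{k^*-1})|\le\varepsilon r_j.\tag{4.13}$$

If there is no obstructed date, put $k^*=j=N+J$. Then (4.13) follows from (4.11) and (4.12).

In either case, $z_j=y_{k^*}+o(1)$. Consider the cyclic sequence

$$(z_j,z_{j+1},\dots,z_{t-J-1},y_{s-J},\dots,y_{k^*-1}).$$

Non-zero errors can occur only at $z_j$, at $y_{s-J}$, and at the $y_k$ with $k$ clear and $s<k<k^*$. These errors are $o(1)$, while each of these points is at least $\zeta/3$ from every other $y$-term. It remains to check (3.1) against the $z$-terms.

- At $z_j$, it follows from (4.13) and the definition of $r_j$.
- At $y_{s-J}$, it follows from (4.9), since every $z$-term is at least $r_{t-J}/2$ away.
- At the remaining $y_k$, it follows from (4.10), since $k$ is not obstructed.

So (3.1) holds. If two terms of the sequence coincide, (3.1) forces both of their errors to vanish. Cutting the sequence there gives a shorter cyclic sequence that still satisfies (3.1). No term is a fixed point of $h$, so repeated cutting ends with two or more distinct points. This is an $\varepsilon$-loop, contrary to our supposition. ■

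## 5 Roots On or Outside the Unit Circle

We return to the policy function of $(\Omega,u,\delta)$. Let $\hat x$ be a stationary optimal stock. By its *roots* we mean the eigenvalues of $Dh(\hat x)$.

### 5.1 Roots of Modulus One

**Proposition 5** *Suppose $\hat x$ has a root of modulus one. Then Condition U fails for $u(x,y)+a(x)$, for some $a$ of arbitrarily small $C^2$ norm.*

**Proof.** Suppose the root is $1$, with eigenvector $v$. At $y=\hat x+\tau v$ we have $h(y)=y+o(\tau)$, so $f_1(y)=o(\tau)$ by (2.1). Lemma 2, applied to $\{\hat x,y\}$, gives a small $a$ for which both points are stationary optimal stocks.

In the other cases we produce $\varepsilon$-loops and apply Proposition 3. If the root is $-1$, with eigenvector $v$, then $(\hat x+\tau v,\hat x-\tau v)$ is an $\varepsilon$-loop for small $\tau$.

If the root is not real, then $Dh(\hat x)$ acts on some plane, in suitable linear coordinates, as a rotation through an angle $2\pi\omega$. Choose a reduced fraction $j/N$, with $N\ge2$, for which $N|\omega-j/N|$ is as small as we please. Take the orbit of a vector of length $\tau$ under rotation through $2\pi j/N$, and translate it by $\hat x$.

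Its points are at least $c\tau/N$ apart, and its errors are at most $C\tau|\omega-j/N|+o(\tau)$. The constants $c$ and $C$ depend only on the coordinates. Choosing the fraction first and then $\tau$, we obtain an $\varepsilon$-loop. ■

### 5.2 Unstable Roots

**Lemma 5** *Let $g:X\to Y$ be sufficiently $C^1$-close to $h$. Any finite collection of periodic orbits of $g$ solves the Ramsey-Euler equations of some $\tilde u$. The distance from $\tilde u$ to $u$ tends to zero as $g\to h$, uniformly over the collections.*

**Proof.** Put $G(x,y)=u(x,y)+\delta V(y)-V(x)$. By Lemma 1 and (2.1), $G$ is $C^2$, and both $G$ and $DG$ vanish on the graph of $h$. Hence the functions $G(x,g(x))$ and $DG(x,g(x))$ have $C^1$ norms at most $\tau$, where $\tau\to0$ as $g\to h$.

Let $p,p'$ lie on the graph of $g$. Integrating along the part of the graph above a segment in $X$, we get

$$|DG(p')-DG(p)|\le\tau|p'-p|,\qquad|G(p')-G(p)-DG(p)(p'-p)|\le C\tau|p'-p|^2.$$

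These are the hypotheses of Whitney's extension theorem in its $C^{1,1}$ form (Stein, 1970, Chapter VI, Theorem 4). It gives a function $\phi$ on $\mathbb R^{2n}$ with $D\phi=DG$ on the graph of $g$, such that $\phi$, $D\phi$ and the Lipschitz constant of $D\phi$ are $O(\tau)$.

Mollify $\phi$, and use Lemma 2 to restore its gradient at the finitely many points $(x,g(x))$ of the given orbits. The result is smooth, with $C^2$ norm $O(\tau)$. At those points, $\tilde u=u-\phi$ satisfies $\tilde u_1=DV(x)$ and $\tilde u_2=-\delta DV(g(x))$. The Ramsey-Euler equations follow. ■

**Proposition 6** *Suppose $\hat x$ is hyperbolic and has a root of modulus greater than one. Then Condition U fails for some utility functions arbitrarily close to $u$.*

**Proof.** By Lemma 5, it suffices to find maps arbitrarily $C^1$-close to $h$ with more than one periodic point in $X$.

Embed $X$ in a large torus, and extend $h$ to a $C^1$ self-map of the torus. Take a nearby map $g$ from the residual set of Proposition 2. Then $g(X)\subset Y$, and $g$ has a hyperbolic fixed point $p$ near $\hat x$, with an eigenvalue of modulus greater than one. If $g$ has another periodic point in $X$, we are done.

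Suppose it has none. Limit points of trajectories from $X$ are non-wandering and lie in $Y$, so they all equal $p$. There is therefore a non-constant orbit $(q_k)_{k\in\mathbb Z}$ that converges to $p$ in both directions of time.

Choose a ball $B$ about $p$ in which shadowing holds and which does not contain the whole orbit. Let $j$ be the last date with $q_j\notin B$, and choose $i<j$ with $q_k\in B$ for all $k\le i$. The points $q_i$ and $q_j$ differ from $p$, and each occurs just once in the orbit. Each is thus at a positive distance from the other terms.

The pseudo-orbit $(q_{j+1},\dots,q_m,q_{-m},\dots,q_i)$ lies in $B$, and its only error tends to zero as $m\to\infty$. It is therefore within $o(1)$ of a true orbit segment $(q'_{j+1},\dots,q'_i)$.

Using bump functions on small balls of fixed radius, alter $g$ so that $q_j$ is sent to $q'_{j+1}$ and $q'_i$ is sent to $q_{i+1}$. The change is $o(1)$ in the $C^1$ norm, and it creates a non-constant periodic orbit. ■

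## 6 A Characterization of the Robust Turnpike Property

We state the turnpike property, its exponential form, and a local condition.

**Condition TP:** There is $\hat x\in X$ such that $h^t(x)\to\hat x$ for every $x\in X$.

**Condition ETP:** There are $\hat x\in X$, $C>0$ and $\lambda\in(0,1)$ such that $|h^t(x)-\hat x|\le C\lambda^t|x-\hat x|$ for all $x\in X$ and $t\ge0$.

**Condition NU:** Some stationary optimal stock has no root of modulus greater than one.

**Lemma 6** *Condition ETP holds if and only if Condition TP holds and all roots of $\hat x$ have modulus less than one. It is an open condition on $(u,\delta)$.*

**Proof.** Under Condition ETP, we have $\|Dh(\hat x)^t\|\le C\lambda^t$, which gives necessity.

Conversely, if all roots have modulus less than one, then $h$ contracts a small ball about $\hat x$ in a suitable norm. By Condition TP and compactness, some iterate of $h$ maps $X$ into the interior of this ball. Since $h$ is Lipschitz, Condition ETP follows. By Lemma 1, both properties of the ball persist for nearby $(u,\delta)$. ■

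The results of Sections 3–5 now combine to give the main theorem.

**Theorem 1** *Let $n\ge1$ and $0<\delta<1$, and let $(\Omega,u,\delta)$ satisfy (A.1)–(A.3). The following statements are equivalent.*

*(a) Condition ETP holds.*

*(b) Condition TP holds for every utility function in some $C^2$ neighborhood of $u$.*

*(c) Condition U holds for every utility function in some $C^2$ neighborhood of $u$.*

*(d) Condition NU holds, and Condition U holds for $u(x,y)+a(x)$ whenever the $C^2$ norm of $a$ is sufficiently small.*

**Proof.** By Lemma 6, (a) implies (b). Under Condition TP, the only periodic point of the policy function is $\hat x$, so (b) implies (c). Under (c), Propositions 5 and 6 exclude roots of modulus one or more, so (d) holds.

Assume (d). Taking $a=0$, we see that $h$ has a fixed point $\hat x$ and no other periodic point. By Condition NU and Proposition 5, all roots of $\hat x$ have modulus less than one. The set of stocks whose optimal paths do not converge to $\hat x$ is therefore compact, and $h$ maps it into itself.

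If this set were non-empty, it would carry an ergodic invariant probability. That probability would be non-atomic, since the set contains no periodic point. Propositions 4 and 3 would then contradict (d). So Condition TP holds, and Lemma 6 gives (a). ■

We do not know whether Condition NU can be dropped from (d).

Fix $\Omega$ and $\delta$, and let $\mathcal U$ be the set of utility functions satisfying (A.2) and (A.3). It is open, by Lemma 1.

**Corollary 1** *There is an open and dense subset of $\mathcal U$ on which Conditions TP, ETP and U are equivalent.*

**Proof.** Take the union of the set where Condition ETP holds and the interior of the set where Condition U fails. It is open, and the three conditions agree on it.

If $u$ violates Condition ETP, then Theorem 1 gives an arbitrarily close $\tilde u$ with a non-constant optimal cycle or with two stationary optimal stocks. Choose a smooth $a$ with $Da=0$ and $D^2a=\mathrm{Id}$ at the finitely many stocks involved.

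Under $\tilde u+\tau a$, each of these orbits remains an interior zero of $f_N$, where $N$ is its least period. The Jacobian of $f_N$ at that zero changes by $\delta\tau\,\mathrm{Id}$, so it is non-singular for all small $\tau\ne0$. By the implicit function theorem, the zeros then persist, and Condition U fails throughout a neighborhood of $\tilde u+\tau a$. This proves density. ■

## 7 Sufficient Conditions and the Bifurcation Point

### 7.1 On Verification of Condition U

Mitra (2002) obtained the classical sufficient conditions for one good by showing that they imply uniqueness. The equivalence of (a), (b) and (c) makes this method available for any number of goods, and shows that it loses nothing when the condition is open.

**Corollary 2** *Let $\mathcal C$ be an open subset of $\mathcal U$. Every member of $\mathcal C$ satisfies Condition TP if and only if every member satisfies Condition U. In that case, every member satisfies Condition ETP.*

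As an illustration, let $u\in\mathcal U$, and suppose the eigenvalues of $-D^2u$ lie in $[\alpha,\beta]$ throughout $\Omega$, where

$$\frac{\beta-\alpha}{\beta+\alpha}<\frac{1+\delta}{\sqrt{2(1+\delta^2)}}.\tag{7.1}$$

Such utility functions form an open set. Let $v$ be the difference of two zeros of $f_N$, and define $A_t$ as in Lemma 1. Multiplying the difference of the equations by $v_t$ and summing over one period, we get

$$\sum_t(\delta v_t,v_{t+1})\cdot A_t(v_t,v_{t+1})=0.\tag{7.2}$$

Each $A_t$ is within $(\beta-\alpha)/2$ of $[(\beta+\alpha)/2]\,\mathrm{Id}$. By the Cauchy-Schwarz inequality, the left side of (7.2) is at least

$$\tfrac12\Big[(\beta+\alpha)(1+\delta)-(\beta-\alpha)\sqrt{2(1+\delta^2)}\Big]\sum_t|v_t|^2.$$

So $v=0$, and Corollary 2 gives Condition ETP.

If $\beta/\alpha\le3+2\sqrt2$, then (7.1) holds at every discount factor. The Q-condition of Brock and Scheinkman instead asks that each quadratic form in (7.2) be positive definite. For a given Hessian with $u_{12}\ne0$, that requirement fails when $\delta$ is small.

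### 7.2 The Critical Discount Factor

Fix $\Omega$ and $u$, and suppose that (A.1)–(A.3) hold for all $\delta\in[\delta_0,\delta_1]\subset(0,1)$. Suppose Condition ETP holds at $\delta_1$ but not at $\delta_0$. By Lemma 6, there is a largest discount factor $\delta^*$ in this interval at which it fails.

Let $\delta(\varepsilon)$ be the supremum of the discount factors in the interval at which Condition U fails for some $u(x,y)+a(x)$ with $\|a\|_{C^2}<\varepsilon$.

**Corollary 3** *Under these hypotheses, $\delta(\varepsilon)$ decreases to $\delta^*$ as $\varepsilon\to0$.*

**Proof.** Let $\delta$ decrease to $\delta^*$. By Lemmas 1 and 6, any limit of the stationary optimal stocks is a stationary optimal stock at $\delta^*$, with no root of modulus greater than one. So Condition NU holds at $\delta^*$, while (a) fails. Theorem 1 gives $\delta(\varepsilon)\ge\delta^*$ for every $\varepsilon>0$.

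Now take $\delta'\in(\delta^*,\delta_1]$. By Lemma 6 and compactness, Condition ETP holds for $u+a$ throughout $[\delta',\delta_1]$ when $a$ is small. Thus $\delta(\varepsilon)\le\delta'$ for small $\varepsilon$. ■

The bifurcation point is therefore determined by periodic solutions alone, even when the unperturbed model loses stability without acquiring a cycle.

## 8 An Example with Two Capital Goods

Theorem 1 differs from the aggregative result in two respects: it refers to nearby models, and it refers to all periods. Both differences are unavoidable.

**Proposition 7** *Let $n\ge2$ and $0<\delta<1$. Among models satisfying (A.1)–(A.3):*

*(i) there is one in which Condition U holds and the stationary optimal stock is locally stable, but Condition TP fails;*

*(ii) for each $N\ge2$, there is a non-empty open set on which Conditions U$_1,\dots,$U$_{N-1}$ hold, but Condition TP fails.*

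**Proof.** We use the construction of Boldrin and Montrucchio (1986), which works at every discount factor for maps close to a rotation. Let $X$ be the disc $|x|\le2$ in $\mathbb R^2=\mathbb C$, and let $\Omega=X\times X$. Fix $0<b<(1-\delta)/\delta$, and define:

$$h(x)=e^{2\pi i\omega}\big[1-\tau(|x|^2-1)(|x|^2-2)\big]x,\qquad u(x,y)=-|y-h(x)|^2-b|x|^2+\delta b|y|^2.$$

At $\tau=0$, the function $u$ is a negative definite quadratic form, because $(1+b)(1-\delta b)>1$. So (A.2) holds for small $\tau>0$.

For such $\tau$, the map $|x|\mapsto|h(x)|$ is increasing and sends $[0,2]$ into $[0,2)$. Its fixed points are $0$, $1$ and $\sqrt2$, of which the first and last are attracting. The discounted utility of any path is

$$-b|x_0|^2-\sum_{t\ge0}\delta^t|x_{t+1}-h(x_t)|^2.$$

Hence $h$ is the policy function, and (A.3) holds. The roots at the origin have modulus $1-2\tau$.

If $\omega$ is irrational, the origin is the only periodic point, while the circle $|x|=\sqrt2$ is invariant. This proves (i).

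If $\omega=1/N$, then for $k<N$ the origin is the only fixed point of $h^k$, and it is hyperbolic. By Lemma 1, Conditions U$_1,\dots,$U$_{N-1}$ hold for all nearby utility functions. The disc $|x|\le1/2$ and the annulus $6/5\le|x|\le2$ are each mapped into their own interiors. This also persists, so Condition TP fails for all nearby utility functions. This proves (ii).

For $n>2$, add stocks $x',y'\in[-1,1]^{n-2}$ and subtract $|x'|^2+|y'|^2$ from $u$. ■

**Remark 1** One can translate $X$ into the positive orthant and add $\pi\cdot(x-\delta y)$ to $u$, with $\pi$ a large positive vector. The added term leaves the optimal paths unchanged, and makes utility increasing in $x$ and decreasing in $y$. The examples are thus compatible with the usual monotonicity assumptions on utility.
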